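# THE INERTIAL MODIFIED ALGORITHM FOR VARIATIONAL INEQUALITIES WITH INERTIA UP TO ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial modified subgradient extragradient algorithm of Hieu and Quy for strongly pseudomonotone variational inequalities in Hilbert spaces. Its convergence is known for Lipschitz operators, diminishing non-summable stepsizes $\lambda_n$ and monotone inertial parameters $\theta_n\le\theta<1/5$. For $\theta_n\in[0,1]$, put $t_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots$. We prove that the same algorithm converges strongly whenever $\lambda_nt_{n+1}^2\to0$ and $\sum\lambda_nt_n=\infty$, provided that a solution exists and the operator grows at most linearly. No continuity is needed. This covers all inertial sequences with $\sup\theta_n<1$ under the original stepsize rule. It also covers suitable sequences tending to $1$, even with summable stepsizes. If $\lambda_n\to0$, $\inf\theta_n>0$ and $\lambda_nt_n^2$ has a limit in $[0,\infty]$, the two conditions are also necessary for convergence on all such problems. For Lipschitz operators with modulus $\gamma$, and under an additional regularity condition on the parameters, the error is at most $\exp(-(\gamma-o(1))\sum_{k\le n}\lambda_kt_k)$. The constant $\gamma$ cannot be increased.

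**Mathematics Subject Classification.** 65J15, 47H05, 47J25, 47J20.

**Keywords.** Modified extragradient method, inertial effect, variational inequality, strongly pseudomonotone operator, rate of convergence.

## 1. Introduction

Variational inequality problems (VIPs) give a common form to optimality conditions, complementarity systems and equilibrium models [7]. Projection methods are among the cheapest ways to solve them. They include the extragradient method [17], Popov's variant with one operator value per iteration [19], and the subgradient extragradient method [6], in which one projection is onto a half-space.

For strongly pseudomonotone Lipschitz operators, such methods can be run without knowing any constant of the problem. It suffices to take stepsizes with

$$\text{(C1)}:\ \lim_{n\to\infty}\lambda_n=0,\qquad \text{(C2)}:\ \sum_{n=1}^\infty\lambda_n=+\infty .$$

This was shown in [16] for the gradient projection method and in [13] for two extragradient-like methods. Gradient projection methods without inertia have also been studied without Lipschitz continuity [10, 15].

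Inertial methods [2, 18] add a term $\theta_n(x_n-x_{n-1})$ in the hope of faster convergence. Hieu and Quy [12] inserted this term into the Popov-type method of [13]. Their main result ([12], Thm. 3.8) gives strong convergence for strongly pseudomonotone Lipschitz operators under (C1), (C2) and

$$\text{(C3)}:\ \{\theta_n\}\text{ is monotone and } 0\le\theta_n\le\theta<\tfrac15 .$$

(The sequence is called decreasing in [12], while the proof uses $\theta_n\le\theta_{n+1}$.) A smaller range was obtained in [22] for the inertial subgradient extragradient method. The largest range we know for a method of this kind under (C1) and (C2) is $\theta<1/3$, for the inertial gradient projection method ([11], Cor. 4.2).

Larger parameters have been reached by changing the method: through under-relaxation [4, 14], rules that damp $\theta_n$ along the run (see [2, 14]), inertia at alternate steps [20], or other discretizations of second order systems [9, 23]. Large momentum in projected methods has also been analyzed for convex minimization [21].

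The purpose of this paper is to determine how much inertia the algorithm of [12] tolerates without any such change, and what is gained by it. For $\theta_n\in[0,1]$ let

$$t_n=1+\sum_{j>n}\theta_{n+1}\cdots\theta_j\in[1,+\infty],\qquad n\ge0. \tag{1.1}$$

We replace (C1)–(C3) by

$$\text{(D1)}:\ \lim_{n\to\infty}\lambda_nt_{n+1}^2=0,\qquad\text{(D2)}:\ \sum_{n=1}^\infty\lambda_nt_n=+\infty,$$

and prove the following.

- If the problem has a solution and the operator is strongly pseudomonotone with at most linear growth, then (D1) and (D2) imply strong convergence (Theorem 3.6). In particular, (C3) can be replaced by $\sup\theta_n<1$. For Lipschitz operators, the same conditions suffice for the VIP methods of [11, 22] (Theorem 3.8).
- If, in addition, the operator is Lipschitz and the parameters satisfy the regularity condition (D3) below, the error is at most $\exp(-(\gamma-o(1))\sum_{k\le n}\lambda_kt_k)$, where $\gamma$ is the modulus of strong pseudomonotonicity (Theorem 3.10). The constant $\gamma$ is optimal (Proposition 4.4).
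- If $\lambda_n\to0$, $\inf\theta_n>0$ and $\lambda_nt_n^2$ has a limit in $[0,+\infty]$, then (D1) and (D2) are necessary, already for linear operators in the plane (Theorem 4.5).

For example, with $\lambda_n=n^{-a}$ and $\theta_n=1-\mu n^{-b}$, where $a>0$, $b\ge0$ and $0<\mu<1$, the algorithm converges on all problems of the class exactly when $2b<a\le1+b$.

Several tools come from earlier work. The sequence (1.1) is, up to a shift of index, that of Attouch and Cabot [3, 4]. Combining a distance with a mechanical energy is classical for second order systems [1]. Conditions involving the squared damping, and their sharpness for planar linear operators, appear in continuous time in [5]. The point added here is that the iterates stay close to one fixed convex set, so their velocity satisfies a contraction estimate of its own. The proofs in [11, 12] control the velocity through the distance inequality alone, and this is what restricts $\theta$.

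Section 2 collects preliminary facts. Section 3 states the algorithm and proves its convergence and rate. Section 4 establishes sharpness on explicit test problems, and Section 5 concludes.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The problem is to find $p\in C$ such that

$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C. \tag{VIP}$$

For $\gamma>0$, the operator $A$ is *$\gamma$-strongly pseudomonotone* if, for all $x,y\in C$,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|x-y\|^2 .$$

This holds in particular if $A$ is *$\gamma$-strongly monotone*, that is, $\langle Ax-Ay,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y\in C$. We write $P_K$ for the metric projection onto $K$.

**Lemma 2.1** ([8]). *Let $K\subset H$ be nonempty, closed and convex. Then $P_K$ is nonexpansive, and a point $z\in K$ equals $P_Kx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in K$.*

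**Lemma 2.2** ([24]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$ for large $n$, where $\beta_n\in[0,1]$, $\sum\beta_n=+\infty$ and $b_n\to0$. Then $a_n\to0$.*

If one $t_n$ is finite, so are all earlier ones. Hence (D1) implies that all $t_n$ are finite.

**Lemma 2.3.** *Let $\theta_n\in[0,1]$ and let all $t_n$ be finite.*

(i) *$\theta_nt_n=t_{n-1}-1$ and $t_{n-1}\le t_n+1\le2t_n$.*

(ii) *If $\theta_n\le\theta<1$ for all $n$, then $t_n\le1/(1-\theta)$. If $\theta_n\ge\theta_*>0$, then $t_n\le t_{n-1}/\theta_*$.*

(iii) *If all $\theta_n$ are positive, then $\sum1/t_n=+\infty$.*

*Proof.* Parts (i) and (ii) follow directly from (1.1). By (i),

$$t_0\prod_{k=0}^{n-1}\Big(1-\frac1{t_k}\Big)=\theta_1\cdots\theta_nt_n=\sum_{j\ge n}\theta_1\cdots\theta_j\to0 .$$

In case (iii) every factor of the product is positive, so $\sum1/t_k$ diverges. □

## 3. Inertial modified algorithm

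We use the following assumptions.

**(A1)** $A$ is $\gamma$-strongly pseudomonotone on $C$, and (VIP) has a solution $p$.

**(A2)** There is $M>0$ such that $\|Ay\|\le M(1+\|y-p\|)$ for all $y\in C$.

Every Lipschitz operator and every bounded operator satisfies (A2). From (A1),

$$\langle Ay,y-p\rangle\ge\gamma\|y-p\|^2,\quad\forall y\in C, \tag{3.1}$$

so the solution is unique.

**Algorithm 3.1** (Hieu and Quy [12]).

**Initialization:** Take $x_0,x_1\in H$, $y_0\in C$, and sequences $\lambda_n>0$, $\theta_n\in[0,1]$.

**Iterative steps:** For $n\ge1$, compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nAy_{n-1}),\qquad x_{n+1}=P_{K_n}(w_n-\lambda_nAy_n).$$

Here $K_n$ is either $C$ or

$$T^n=\{x\in H:\langle w_n-\lambda_nAy_{n-1}-y_n,\,x-y_n\rangle\le0\}.$$

**Remark 3.2.** The choices $K_n=T^n$ and $K_n=C$ give Algorithms 3.1 and 3.10 of [12], where $x_1$ comes from one preliminary step. Lemma 2.1 gives $C\subset K_n\subset T^n$. If $y_n=w_n=y_{n-1}$, then $y_n=p$ and one may stop. We analyze the infinite sequences generated without this test.

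**Remark 3.3.** By Lemma 2.3(ii), conditions (D1), (D2) are equivalent to (C1), (C2) when $\sup\theta_n<1$. They also allow $\theta_n=1$ for most $n$. For instance, if $\theta_n=0$ for $n$ divisible by a fixed $m$ and $\theta_n=1$ otherwise, then $t_n\le m$.

We now analyze the convergence. Put

$$v_n=x_n-x_{n-1},\qquad e_n=x_{n+1}-y_n,\qquad h_n=\|x_n-p\|^2,\qquad r_n=\|y_n-p\|,$$

$$\epsilon_n=\lambda_n\|Ay_n-Ay_{n-1}\|,\qquad\alpha_n=\lambda_nt_n,\qquad\sigma_n=\lambda_nt_{n+1}^2 .$$

**Lemma 3.4.** *Assume (A1). Then $\|e_n\|\le\epsilon_n$ for $n\ge1$, and the following hold for $n\ge2$:*

(i) $h_{n+1}-h_n\le\theta_n(h_n-h_{n-1})+2\theta_n\|v_n\|^2-2\gamma\lambda_nr_n^2+\epsilon_n^2$;

(ii) $\|v_{n+1}\|\le\theta_n\|v_n\|+\lambda_n\|Ay_n\|+\epsilon_{n-1}$;

(iii) $\|y_n-x_n\|\le\theta_n\|v_n\|+\lambda_n\|Ay_{n-1}\|+\epsilon_{n-1}$.

*Proof.* Since $y_n\in K_n\subset T^n$, Lemma 2.1 gives $y_n=P_{K_n}(w_n-\lambda_nAy_{n-1})$. Nonexpansiveness then yields $\|e_n\|\le\epsilon_n$.

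(i) We begin as in [12]. Lemma 2.1 with $p\in K_n$, and the inclusion $x_{n+1}\in T^n$, give respectively

$$h_{n+1}+\|w_n-x_{n+1}\|^2-\|w_n-p\|^2\le2\lambda_n\langle Ay_n,p-x_{n+1}\rangle,$$

$$\|e_n\|^2+\|w_n-y_n\|^2-\|w_n-x_{n+1}\|^2\le2\lambda_n\langle Ay_{n-1},e_n\rangle .$$

Adding these and using (3.1), we get

$$h_{n+1}\le\|w_n-p\|^2-2\gamma\lambda_nr_n^2+2\epsilon_n\|e_n\|-\|e_n\|^2\le\|w_n-p\|^2-2\gamma\lambda_nr_n^2+\epsilon_n^2 .$$

It remains to use $\theta_n\le1$ and the identity

$$\|w_n-p\|^2=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)\|v_n\|^2 .$$

(ii) Since $y_{n-1}\in C\subset K_n$, we have $\|P_{K_n}x_n-x_n\|\le\|e_{n-1}\|\le\epsilon_{n-1}$. Nonexpansiveness gives $\|x_{n+1}-P_{K_n}x_n\|\le\|\theta_nv_n-\lambda_nAy_n\|$. The triangle inequality proves (ii).

(iii) The argument is the same, with $P_C$ in place of $P_{K_n}$. □

Next, for $n\ge2$, define

$$U_n=t_{n-1}\|v_n\|,\qquad E_n=t_{n-1}t_n^2\epsilon_{n-1}^2,\qquad B_n=h_n+(t_{n-1}-1)(h_n-h_{n-1}),$$

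$$\varphi_n=B_n+3U_n^2+7E_n,\qquad S_n=h_n+U_n^2+E_n .$$

**Lemma 3.5.** *Assume (A1), (A2) and (D1). Then:*

(i) *$\frac12S_n\le\varphi_n\le7S_n$;*

(ii) *there is $M_0>0$ such that $\varphi_{n+1}\le\big(1-\frac{\gamma}{14}\alpha_n\big)\varphi_n+M_0\alpha_n\sigma_n$ for all large $n$.*

*Proof.* (i) We have $h_n-h_{n-1}=2\langle x_n-p,v_n\rangle-\|v_n\|^2$. Moreover,

$$2(t_{n-1}-1)|\langle x_n-p,v_n\rangle|\le\tfrac12h_n+2U_n^2,\qquad0\le(t_{n-1}-1)\|v_n\|^2\le\tfrac14U_n^2 .$$

Thus $\frac12h_n+\frac34U_n^2+7E_n\le\varphi_n\le\frac32h_n+5U_n^2+7E_n$, which gives (i).

(ii) Lemma 2.3(i) gives $t_n\le2t_{n+1}$ and $t_{n-1}\le3t_{n+1}$. Hence

$$\lambda_n\le\alpha_n\le\alpha_nt_{n-1}\le6\sigma_n\to0. \tag{3.2}$$

Multiply Lemma 3.4(i) by $t_n$. Since $B_{n+1}=h_n+t_n(h_{n+1}-h_n)$ and $\theta_nt_n=t_{n-1}-1$, we obtain

$$B_{n+1}\le B_n+\frac{2U_n^2}{t_{n-1}}-2\gamma\alpha_nr_n^2+E_{n+1}. \tag{3.3}$$

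Multiplying Lemma 3.4(ii) by $t_n$ gives

$$U_{n+1}\le\Big(1-\frac1{t_{n-1}}\Big)U_n+\frac1{t_{n-1}}\cdot t_{n-1}t_n\big(\lambda_n\|Ay_n\|+\epsilon_{n-1}\big).$$

The right-hand side is a convex combination. By convexity of the square and (3.2),

$$U_{n+1}^2\le U_n^2-\frac{U_n^2}{t_{n-1}}+12\alpha_n\sigma_n\|Ay_n\|^2+2E_n. \tag{3.4}$$

Also, $E_{n+1}=\alpha_n\sigma_n\|Ay_n-Ay_{n-1}\|^2$. Adding three times (3.4) to (3.3), we find

$$\varphi_{n+1}-\varphi_n\le-\Big(\frac{U_n^2}{t_{n-1}}+E_n+2\gamma\alpha_nr_n^2\Big)+52\alpha_n\sigma_n\big(\|Ay_n\|^2+\|Ay_{n-1}\|^2\big). \tag{3.5}$$

We now compare both brackets with $S_n$. Since $r_{n-1}\le\sqrt{h_n}+\epsilon_{n-1}\le2\sqrt{S_n}$, assumption (A2) gives

$$\|Ay_{n-1}\|\le M(1+2\sqrt{S_n}). \tag{3.6}$$

By Lemma 3.4(iii),

$$\|y_n-x_n\|\le U_n+\sqrt{E_n}+\lambda_n\|Ay_{n-1}\|. \tag{3.7}$$

As $\{\lambda_n\}$ is bounded, (3.6), (3.7) and (A2) provide a constant $M_1$ with

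$$\|Ay_n\|^2+\|Ay_{n-1}\|^2\le M_1(1+S_n).$$

From $h_n\le2r_n^2+2\|y_n-x_n\|^2$ and (3.7), it follows that

$$S_n\le2r_n^2+7(U_n^2+E_n)+6M_1\lambda_n^2(1+S_n).$$

For large $n$ we have $7\gamma\alpha_nt_{n-1}\le1$ and $\lambda_n^2\le\sigma_n$. The first bracket in (3.5) is then at least $\gamma\alpha_n(2r_n^2+7U_n^2+7E_n)$. With $M_0=(52+6\gamma)M_1$, this gives

$$\varphi_{n+1}\le\varphi_n-\gamma\alpha_nS_n+M_0\alpha_n\sigma_n(1+S_n).$$

Finally, $M_0\sigma_n\le\gamma/2$ for large $n$, and $S_n\ge\varphi_n/7$ by (i). This proves (ii). □

The main result follows.

**Theorem 3.6.** *Assume (A1), (A2), (D1) and (D2). Then, for all starting points, the sequences $\{x_n\}$, $\{y_n\}$, $\{w_n\}$ generated by Algorithm 3.1 converge strongly to $p$.*

*Proof.* We have $\alpha_n\to0$, $\sum\alpha_n=+\infty$ and $\sigma_n\to0$. Lemmas 3.5 and 2.2 give $\varphi_n\to0$, and hence $S_n\to0$. Each of $\|x_n-p\|$, $\|w_n-p\|$ and $\|y_{n-1}-p\|$ is at most $2\sqrt{S_n}$. □

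By Remark 3.3 we obtain the following special case, which contains Theorems 3.8 and 3.11 of [12].

**Corollary 3.7.** *Assume (A1), (A2), (C1) and (C2). Then Algorithm 3.1 converges strongly to $p$ for every sequence $\theta_n\ge0$ with $\sup\theta_n<1$.*

The argument also applies to the VIP methods of [22] and [11].

**Theorem 3.8.** *Let $A$ be defined on all of $H$, and assume (A1), (D1) and (D2). The conclusion of Theorem 3.6 holds for:*

(a) *Algorithm 3.1 with $Ay_{n-1}$ replaced by $Aw_n$ in the definitions of $y_n$ and $T^n$, if the bound in (A2) holds on $H$;*

(b) *the method $x_{n+1}=y_n=P_C(w_n-\lambda_nAw_n)$, if $A$ is $L$-Lipschitz on $H$.*

*Proof.* (a) Replace $Ay_{n-1}$ by $Aw_n$ throughout, including in $\epsilon_n$. The proof of Lemma 3.4 is unchanged. Lemma 3.5 uses this vector only through Lemma 3.4 and the bound (3.6). That bound holds for $Aw_n$ because $\|w_n-p\|\le2\sqrt{S_n}$.

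(b) Set $\epsilon_n=0$. Since $x_n\in C$ for $n\ge2$, parts (ii) and (iii) of Lemma 3.4 hold with $Aw_n$ in place of both operator values. By Lemma 2.1 and (3.1),

$$\begin{aligned}h_{n+1}&\le\|w_n-p\|^2-\|y_n-w_n\|^2-2\gamma\lambda_nr_n^2+2L\lambda_n\|y_n-w_n\|r_n\\&\le\|w_n-p\|^2-\lambda_n(2\gamma-L^2\lambda_n)r_n^2 .\end{aligned}$$

So part (i) holds for large $n$ with $\gamma/2$ in place of $\gamma$. The proof now ends as in (a). □

We turn to the rate of convergence of Algorithm 3.1. For the rest of this section, $A$ is $L$-Lipschitz on $C$. Put

$$\rho_n=\lambda_nt_n^2,\qquad\bar\rho=\limsup_{n\to\infty}\rho_n,\qquad\Lambda_n=\sum_{k=1}^n\lambda_kt_k .$$

We need the regularity condition

$$\text{(D3)}:\ \text{all }t_n\text{ are finite},\qquad\sup_n\frac{t_{n+1}}{t_n}<+\infty,\qquad\limsup_{n\to\infty}\ t_n\Big(\frac{\rho_{n+1}}{\rho_n}-1\Big)\le0 .$$

It holds if $\{\lambda_n\}$ is non-increasing and $t_{n+1}-t_n\to0$, because then $t_n(\rho_{n+1}/\rho_n-1)\le(t_{n+1}-t_n)(1+t_{n+1}/t_n)\to0$. In particular, it holds for non-increasing stepsizes when $\theta_n\to\theta<1$, since then $t_n\to1/(1-\theta)$.

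Let $s_n=y_n-y_{n-1}$. Using $x_{n+1}=y_n+e_n$ and $\|e_n\|\le L\lambda_n\|s_n\|$, we have for $n\ge3$, with no condition on $\{t_n\}$,

$$w_n=y_{n-1}+\theta_ns_{n-1}+\xi_n,\qquad\|\xi_n\|\le2L\big(\lambda_{n-1}\|s_{n-1}\|+\lambda_{n-2}\|s_{n-2}\|\big), \tag{3.8}$$

where $\xi_n=(1+\theta_n)e_{n-1}-\theta_ne_{n-2}$. Define

$$u_n=t_n\|s_n\|,\qquad G_n=\langle Ay_n,y_n-p\rangle,\qquad g_n=\langle Ap,y_n-p\rangle,\qquad F_n=r_n^2+(t_n-1)(r_n^2-r_{n-1}^2),$$

$$\psi_n=F_n+2u_n^2+4\rho_ng_n,\qquad D_n=\frac{u_n^2}{t_{n-1}}+\alpha_nG_n,\qquad\Sigma_n=D_n+D_{n-1}+D_{n-2}.$$

By (3.1) and the Lipschitz property,

$$G_n\ge\gamma r_n^2,\qquad0\le g_n\le G_n+Lr_n^2\le(1+L/\gamma)G_n. \tag{3.9}$$

**Lemma 3.9.** *Assume (A1), (C1), (D3) and $\bar\rho<\rho<\gamma/L^2$. Put*

$$q=L\sqrt{\rho/\gamma}<1,\qquad\Gamma=\frac{1+\sqrt{\gamma\rho}+(6\gamma+4L)\rho}{\gamma}.$$

*Then $\alpha_n\to0$, and the following hold for large $n$:*

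(i) *$\psi_n\ge\frac14(r_n^2+u_n^2)$ and $\alpha_n\psi_n\le\Gamma D_n$;*

(ii) *$\psi_n\le\psi_{n-1}-2(1-q)D_n+o(1)\Sigma_n$.*

*Proof.* We have $\alpha_n=\sqrt{\lambda_n\rho_n}\to0$. Hence $\alpha_nt_{n-1}\le\rho_n+\alpha_n\le\rho$ for large $n$. Together with (3.9), this gives

$$\alpha_nr_n^2\le D_n/\gamma,\qquad\alpha_nu_n^2\le\rho D_n,\qquad2\alpha_nr_nu_n\le\sqrt{\rho/\gamma}\,D_n. \tag{3.10}$$

(i) Since $r_n^2-r_{n-1}^2=2\langle s_n,y_n-p\rangle-\|s_n\|^2$, we have

$$r_n^2-2r_nu_n-\tfrac14u_n^2\le F_n\le r_n^2+2r_nu_n .$$

The left inequality gives $\psi_n\ge r_n^2-2r_nu_n+\frac74u_n^2\ge\frac14(r_n^2+u_n^2)$. The right inequality, (3.9) and (3.10) give $\alpha_n\psi_n\le\Gamma D_n$.

(ii) Let $\eta_n=2L\sum_{j=n-2}^n\lambda_j\|s_j\|$. By (3.8), Lemma 2.1 and $\|Ay_n-Ay_{n-1}\|\le L\|s_n\|$,

$$\langle s_n-\theta_ns_{n-1}+\lambda_nAy_n,\ y_n-z\rangle\le\eta_n\|y_n-z\|,\quad\forall z\in C. \tag{3.11}$$

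First take $z=p$. We have

$$2\langle s_n,y_n-p\rangle=r_n^2-r_{n-1}^2+\|s_n\|^2,$$

$$2\langle s_{n-1},y_n-p\rangle\le r_{n-1}^2-r_{n-2}^2+2\|s_{n-1}\|^2+\|s_n\|^2 .$$

Multiplying (3.11) by $2t_n$ and using $\theta_n\le1$, we obtain

$$F_n-F_{n-1}\le\frac{2u_{n-1}^2}{t_{n-1}}-2\alpha_nG_n+2t_n\eta_nr_n. \tag{3.12}$$

Next take $z=y_{n-1}$. We have

$$\langle Ay_n,s_n\rangle\ge g_n-g_{n-1}-Lr_n\|s_n\|, \tag{3.13}$$

$$2t_n^2\theta_n\langle s_{n-1},s_n\rangle\le\Big(1-\frac1{t_{n-1}}\Big)(u_{n-1}^2+u_n^2).$$

Multiplying (3.11) by $2t_n^2$ therefore gives

$$u_n^2-u_{n-1}^2+\frac{u_n^2+u_{n-1}^2}{t_{n-1}}+2\rho_n(g_n-g_{n-1})\le2L\alpha_nr_nu_n+2t_n\eta_nu_n. \tag{3.14}$$

Add twice (3.14) to (3.12). Since $4L\alpha_nr_nu_n\le2qD_n$ by (3.10), we get

$$\psi_n-\psi_{n-1}\le-2(1-q)D_n+4(\rho_n-\rho_{n-1})g_{n-1}+t_n\eta_n(2r_n+4u_n).$$

It remains to bound the last two terms. By (D3) and (3.9),

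$$(\rho_n-\rho_{n-1})g_{n-1}=t_{n-1}\Big(\frac{\rho_n}{\rho_{n-1}}-1\Big)\alpha_{n-1}g_{n-1}\le o(1)D_{n-1}.$$

By (D3) and Lemma 2.3(i), the ratios of consecutive terms of $\{t_n\}$ are bounded in both directions. Hence there is $M_2$ such that, for $j\in\{n-2,n-1,n\}$,

$$t_n\le M_2t_j,\qquad t_n\|s_j\|^2\le M_2\Sigma_n,\qquad t_n\lambda_jr_j^2\le M_2\Sigma_n .$$

Since $r_n\le r_j+\|s_n\|+\|s_{n-1}\|$, it follows that

$$t_n\lambda_j\|s_j\|r_n\le M_2\big(\sqrt{\lambda_j}+2\lambda_j\big)\Sigma_n,\qquad t_n\lambda_j\|s_j\|u_n\le M_2^2\alpha_j\Sigma_n .$$

Both coefficients tend to zero, which proves (ii). □

**Theorem 3.10.** *Let $A$ be $L$-Lipschitz on $C$. Assume (A1), (C1), (D2), (D3) and $\bar\rho<\gamma/L^2$. Then Algorithm 3.1 satisfies*

$$\|x_n-p\|+\|y_n-p\|\le\exp\big(-(c(\bar\rho)-o(1))\Lambda_n\big),\qquad c(\rho)=\frac{\gamma-L\sqrt{\gamma\rho}}{1+\sqrt{\gamma\rho}+(6\gamma+4L)\rho}.$$

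*In particular, under (D1)–(D3) we have $\bar\rho=0$, and the estimate holds with $c(0)=\gamma$.*

*Proof.* Take $\rho$, $q$, $\Gamma$ as in Lemma 3.9, and let $0<\delta<(1-q)/3$. Put

$$\tilde\psi_n=\psi_n+3\delta D_n+\delta D_{n-1},\qquad k=\frac{2(1-q)-5\delta}{\Gamma}>0 .$$

For large $n$, the $o(1)$ in Lemma 3.9(ii) is at most $\delta$. Hence

$$\tilde\psi_{n-1}-\tilde\psi_n\ge\big(2(1-q)-4\delta\big)D_n+\delta D_{n-1}.$$

Once $3k\alpha_n\le1$, Lemma 3.9(i) shows that the right-hand side is at least $k\alpha_n\tilde\psi_n$. Thus $(1+k\alpha_n)\tilde\psi_n\le\tilde\psi_{n-1}$ for large $n$. Since $\alpha_n\to0$ and $\Lambda_n\to+\infty$, we obtain $\psi_n\le\exp(-(k-o(1))\Lambda_n)$.

Both $r_n$ and $\|x_{n+1}-p\|\le r_n+L\lambda_nu_n$ are $O(\sqrt{\psi_n})$, and $\Lambda_{n+1}-\Lambda_n\to0$. The estimate therefore holds with $k/2$ in place of $c(\bar\rho)$. As $\delta\to0$, we have $k/2\to(1-q)/\Gamma=c(\rho)$. Letting $\rho\downarrow\bar\rho$ completes the proof. □

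**Remark 3.11.** If $A$ is $\gamma$-strongly monotone and $L>\gamma$, then $\bar\rho<\gamma/(L^2-\gamma^2)$ suffices for convergence in Theorem 3.10. To see this, replace $g_n$ by $g_n+\frac\gamma2r_n^2$, which lies in $[0,G_n]$. We have

$$\|Ay_n-Ap-\gamma(y_n-p)\|\le\sqrt{L^2-\gamma^2}\,r_n,\qquad2\langle y_n-p,s_n\rangle\ge r_n^2-r_{n-1}^2 .$$

So (3.13) holds with $\sqrt{L^2-\gamma^2}$ in place of $L$, and the same proof works with $q=\sqrt{(L^2-\gamma^2)\rho/\gamma}$. Proposition 4.2 shows that this threshold is exact.

## 4. Examples and sharpness

In this section we analyze two linear test problems. In both, $C=H$, $Ay=ay$ for a scalar $a\ne0$, $p=0$, and all $\theta_n$ are positive. Then $K_n=H$, and the algorithm reads

$$y_n=w_n-\lambda_nay_{n-1},\qquad x_{n+1}=w_n-\lambda_nay_n .$$

The linear map $(x_{n-1},x_n,y_{n-1})\mapsto(x_n,x_{n+1},y_n)$ is bijective. Indeed, if the image is zero, then $w_n=0$, and so $x_{n-1}=y_{n-1}=0$. We may therefore prescribe this triple at any one index by choosing the starting points. The same is true with the preliminary step of [12] when $\theta_0>0$.

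The starting points for which some $y_n$ vanishes form a null set. Hence a stopping test does not affect the conclusions below, which hold on open sets of starting points.

**Example 4.1.** Let $H=\mathbb R^2$, identified with $\mathbb C$, and let $a=\gamma+i\omega$ with $\gamma,\omega>0$. Then $A$ is $\gamma$-strongly monotone and $L$-Lipschitz with $L^2=\gamma^2+\omega^2$.

**Proposition 4.2.** *In Example 4.1, suppose that $\lambda_n\to0$, $0<\theta_*\le\theta_n\le1$ and*

$$\liminf_{n\to\infty}\lambda_nt_n^2>\frac{\gamma}{L^2-\gamma^2},$$

*where $t_n=+\infty$ is allowed. Then $\{x_n\}$ and $\{y_n\}$ are unbounded for a nonempty open set of starting points.*

*Proof.* Since $\theta_n>0$, the $t_n$ are either all finite or all infinite. In the first case put $\kappa=1$ and $\tau_n=t_n$. In the second put $\kappa=0$ and $\tau_n=(\theta_1\cdots\theta_n)^{-1}$. By Lemma 2.3 and (1.1), in both cases

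$$\theta_n\tau_n=\tau_{n-1}-\kappa,\qquad1\le\tau_n\le\tau_{n-1}/\theta_*,\qquad\sum1/\tau_n=+\infty .$$

Let $m_n=s_n\overline{y_n}$. By (3.8), $s_n=\theta_ns_{n-1}-\lambda_nay_{n-1}+\xi_n$. Thus

$$m_n=|s_n|^2+s_n\overline{y_{n-1}}=|s_n|^2+\theta_nm_{n-1}-\lambda_nar_{n-1}^2+\xi_n\overline{y_{n-1}} .$$

Put $\zeta=1+2i\gamma/\omega$, so that $\operatorname{Re}(\zeta a)=-\gamma$, and define

$$W_n=\kappa r_n^2+2(\tau_n-\kappa)\operatorname{Re}(\zeta m_n),\qquad Q_n=\tau_n\big(|s_n|^2+\gamma\lambda_nr_{n-1}^2\big).$$

We have $r_n^2-r_{n-1}^2=2\operatorname{Re}m_n-|s_n|^2$ and

$$(\tau_n-\kappa)m_n-(\tau_{n-1}-\kappa)m_{n-1}=\tau_n(m_n-\theta_nm_{n-1})-\kappa m_n .$$

These identities give

$$W_n-W_{n-1}=2Q_n-\kappa|s_n|^2+\frac{4\kappa\gamma}{\omega}\operatorname{Im}\big(s_n\overline{y_{n-1}}\big)+2\tau_n\operatorname{Re}\big(\zeta\xi_n\overline{y_{n-1}}\big). \tag{4.1}$$

If $\kappa=1$, choose $q\in(0,1)$ with $\gamma/(\omega^2\rho_n)\le q^2$ for large $n$. Since $2|s_n|r_{n-1}\le Q_n/\sqrt{\gamma\rho_n}$, the third term in (4.1) is at least $-2qQ_n$. Also $t_n\to+\infty$, so $|s_n|^2\le Q_n/t_n=o(1)Q_n$. If $\kappa=0$, these two terms vanish, and we take $q=1/2$.

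For the last term, let $\hat Q_n=Q_n+Q_{n-1}+Q_{n-2}$ and $j\in\{n-2,n-1\}$. From $\tau_n\le\theta_*^{-2}\tau_j$ and $r_{n-1}\le r_{j-1}+|s_{n-1}|+|s_{n-2}|$, we get

$$\tau_n\lambda_j|s_j|r_{n-1}\le\theta_*^{-2}\big(\sqrt{\lambda_j/\gamma}+2\lambda_j\big)\hat Q_n .$$

By (3.8), the last term in (4.1) is therefore $o(1)\hat Q_n$.

Put $\delta=(1-q)/2$. The coefficients above do not depend on the starting points. So there is $N\ge3$, independent of them, such that $W_n-W_{n-1}\ge4\delta Q_n-\delta\hat Q_n$ for $n>N$. Hence $V_n=W_n-2\delta Q_n-\delta Q_{n-1}$ satisfies

$$V_n-V_{n-1}\ge\delta Q_n,\quad\forall n>N. \tag{4.2}$$

Prescribe $y_{N-2}=0$, $x_{N-1}=1$ and $x_{N-2}=1+1/\theta_{N-1}$. Then $w_{N-1}=y_{N-1}=x_N=0$ and $y_N=-\theta_N\ne0$. Consequently,

$$Q_{N-1}=0,\qquad Q_N=\tau_Nr_N^2,\qquad W_N=(2\tau_N-\kappa)r_N^2\ge Q_N .$$

Thus $V_N\ge qQ_N>0$. By continuity, $V_N>0$ on a nonempty open set of starting points.

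Take such starting points and suppose that $\{y_n\}$ is bounded. We have $\tau_n|s_n|\le\sqrt{\tau_nQ_n}$. If $\kappa=1$, we also have $r_n\le r_{n-1}+|s_n|$ and $\gamma\rho_nr_{n-1}^2\le\tau_nQ_n$, with $\rho_n$ bounded away from zero. So there is $M_3$ such that

$$V_n\le W_n\le r_n\big(\kappa r_n+2|\zeta|\tau_n|s_n|\big)\le M_3\sqrt{\tau_nQ_n},\quad\forall n>N .$$

By (4.2), $0<V_{n-1}\le V_n$ and

$$\frac1{V_{n-1}}-\frac1{V_n}\ge\frac{\delta Q_n}{V_n^2}\ge\frac{\delta}{M_3^2\tau_n}.$$

Summing over $n$ contradicts $\sum1/\tau_n=+\infty$. Hence $\{y_n\}$ is unbounded.

Finally, $y_n=x_{n+1}+\lambda_nas_n$ gives $r_n\le\frac43|x_{n+1}|+\frac13r_{n-1}$ once $L\lambda_n\le\frac14$. So $\{x_n\}$ is unbounded too. □

In particular, the choice $\theta_n\equiv1$ fails for every stepsize sequence tending to zero. The bound $1$ in Corollary 3.7 is therefore sharp.

**Example 4.3.** Let $H=\mathbb R$ and $a=\gamma>0$.

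**Proposition 4.4.** *In Example 4.3, suppose that $\theta_n\in(0,1]$ and $\lambda_nt_n^2\to0$. For each $\delta\in(0,\frac14]$, there is a nonempty open set of starting points for which*

$$\liminf_{n\to\infty}\ x_n\exp\big((1+3\delta)\gamma\Lambda_n\big)>0 .$$

*Proof.* Let $z_n=x_n+(t_{n-1}-1)v_n$. From $v_{n+1}=\theta_nv_n-\gamma\lambda_ny_n$, we obtain

$$z_{n+1}=z_n-\gamma\alpha_ny_n,\qquad t_nv_{n+1}=(t_{n-1}-1)v_n-\gamma\alpha_ny_n .$$

Since $\alpha_nt_{n-1}\le2\rho_n$, we can choose $N$ with $\gamma\alpha_nt_{n-1}\le\delta/4$ for $n\ge N$. Choose starting points for which $(x_{N-1},x_N,y_{N-1})$ is close to $(1,1,1)$. We claim that, for $n\ge N$,

$$z_n>0,\qquad t_{n-1}|v_n|\le\delta z_n,\qquad|y_{n-1}|\le2z_n. \tag{4.3}$$

This holds for $n=N$. Assume it for some $n\ge N$. We have

$$y_n-z_n=-\theta_n(t_n-1)v_n-\gamma\lambda_ny_{n-1},\qquad0\le\theta_n(t_n-1)\le t_{n-1},$$

so $|y_n-z_n|\le2\delta z_n$. It follows that

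$$z_{n+1}\ge\big(1-(1+2\delta)\gamma\alpha_n\big)z_n\ge\tfrac34z_n,\qquad0<y_n\le\tfrac32z_n\le2z_{n+1}.$$

Moreover,

$$t_n|v_{n+1}|\le\Big(1-\frac1{t_{n-1}}\Big)\delta z_n+\gamma\alpha_ny_n=\delta z_{n+1}-\frac{\delta z_n}{t_{n-1}}+(1+\delta)\gamma\alpha_ny_n\le\delta z_{n+1}.$$

This proves (4.3). Therefore

$$x_n\ge(1-\delta)z_n\ge(1-\delta)z_N\prod_{k=N}^{n-1}\big(1-(1+2\delta)\gamma\alpha_k\big).$$

The conclusion follows because $\alpha_k\to0$. □

Thus the constant $c(0)=\gamma$ in Theorem 3.10 cannot be increased. The two examples also give a converse of Theorem 3.6.

**Theorem 4.5.** *Suppose that $\lambda_n\to0$, $0<\theta_*\le\theta_n\le1$, and $\lambda_nt_n^2$ has a limit in $[0,+\infty]$. The following are equivalent:*

(i) *conditions (D1) and (D2) hold;*

(ii) *Algorithm 3.1 converges strongly to $p$, from all starting points, on every problem satisfying (A1) and (A2);*

(iii) *it does so for every strongly monotone linear operator on $C=H=\mathbb R^2$.*

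*Proof.* Theorem 3.6 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

Assume (iii). If the limit of $\lambda_nt_n^2$ were positive, Proposition 4.2 with $\gamma=1$ and large $\omega$ would contradict (iii). So the limit is zero, and (D1) follows from $t_{n+1}\le t_n/\theta_*$. If (D2) failed, $\{\Lambda_n\}$ would be bounded. Proposition 4.4, applied to one coordinate of $A=I$, would then contradict (iii). □

**Example 4.6.** Let $\lambda_n=n^{-a}$ and $\theta_n=1-\mu n^{-b}$, where $a>0$, $b\ge0$ and $0<\mu<1$.

If $b\ge1$, then $\theta_2\cdots\theta_n\ge1/n$, so $t_n=+\infty$.

If $b<1$, then $t_n\sim n^b/\mu$. Indeed, $t_n\ge1/(1-\theta_n)=n^b/\mu$ because $\{\theta_n\}$ is non-decreasing. For $0<\mu'<\mu$, the sequence $\tau_n=n^b/\mu'$ satisfies $1+\theta_n\tau_n\le\tau_{n-1}$ for large $n$. Iterating this inequality gives $t_n\le\tau_n$ for large $n$.

By Theorem 4.5, the algorithm converges on all problems satisfying (A1) and (A2) if and only if

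$$2b<a\le1+b .$$

For instance, the summable stepsizes $n^{-3/2}$ are admissible exactly when $\frac12\le b<\frac34$.

For $b<1$ we also have $t_n-t_{n-1}=(1-\theta_n)t_n-1\to0$, so (D3) holds. Take $\lambda_n=1/n$. With a constant $\theta\in(0,\frac15)$, as in [12], Proposition 4.4 gives trajectories whose error is at least a constant times $n^{-5\gamma/4}$. With $0<b<\frac12$, Theorem 3.10 gives, on every Lipschitz problem satisfying (A1),

$$\|x_n-p\|\le\exp\Big(-\frac{\gamma-o(1)}{\mu b}\,n^b\Big).$$

The stepsizes and the cost per iteration are the same in the two cases.

## 5. Conclusions

For solvable strongly pseudomonotone problems with operators of at most linear growth, the algorithm of Hieu and Quy converges strongly under (D1) and (D2). The bound $1/5$ on the inertial parameters can be raised to the sharp value $1$, and neither monotonicity of these parameters nor continuity of the operator is needed. For Lipschitz operators and parameters that also satisfy (D3), inertia replaces $\sum\lambda_k$ by $\sum\lambda_kt_k$ in the exponent of the worst-case rate. This rate is not linear, since $\lambda_nt_n\to0$. Linear rates are known for schemes with non-vanishing stepsizes [20, 23].

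Two questions remain. The first is to find an exact convergence criterion when $\lambda_nt_n^2$ has no limit. The second is to locate the threshold for $\lambda_nt_n^2$ over all $\gamma$-strongly pseudomonotone $L$-Lipschitz operators with $L>\gamma$. For regular parameters it lies between $\gamma/L^2$ and $\gamma/(L^2-\gamma^2)$, and it equals the latter value for strongly monotone operators.
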